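\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[noadjust]{cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\algrenewcommand\algorithmicdo{\relax}
\usepackage[pdfpagemode=UseNone,pdfstartview=FitH]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Loss}{Loss}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{An elementary proof of the guarantee\\for protected probabilistic classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This note gives a short self-contained proof of Vovk, Petej, and Gammerman's performance guarantee
  for the Composite Jumper predictor.
  To find the price of protection, they use the ergodic theorem and a criterion for the singularity of probability measures.
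  We average over the four values of two consecutive labels and complete a square,
  which also shows that the price is approached exponentially fast.
  The original statement needs two small corrections, a non-degeneracy condition and a change by 1 in one coefficient,
  and we show that neither can be avoided.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A probabilistic classifier can be insured against a change in the data distribution
by mixing it online with recalibrated versions of itself.
Vovk, Petej, and Gammerman \cite{VPG} do this with their Composite Jumper predictor,
which reserves a prior weight $\pi$ for the original classifier.
Their main result \cite[Theorem~1]{VPG} makes two claims:
\begin{description}
\item[Price]
  In the worst case, protection increases the cumulative log loss by exactly $\log\frac1\pi$.
\item[Regret]
  The protected predictions are almost as good as those given
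  by any sequence of calibrating functions that changes rarely.
\end{description}

The regret bound is of the kind introduced by Herbster and Warmuth \cite{HW}.
It comes from keeping one term in a mixture over the paths of a Markov chain
(see Vovk \cite{Vovk:1999} and Koolen and de Rooij \cite{KdR}),
and keeping another term shows that the price is at most $\log\frac1\pi$.
We include these standard arguments in full and claim no novelty for them.

The difficult part is that the price is at least $\log\frac1\pi$.
One has to find labels on which all the recalibrated components lose their weight simultaneously.
The only earlier proof that we know, in \cite[Appendix~A]{VPG}, draws the labels at random and invokes three results:
the ergodic theorem for Markov chains,
the Kabanov--Liptser--Shiryaev criterion of singularity,
and the convergence to zero of the likelihood ratios of singular measures.
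We replace all three by one inequality between finite sums (Lemma~\ref{lem:two}):
whatever has happened so far, some pair of labels removes a fixed fraction of the capital at risk.
The proof uses no outside results, and its only limit is that of a geometric progression.

Choosing outcomes so as to hold down a gambler's capital is a familiar device in game-theoretic probability \cite{SV}.
The closest precedent for our use of blocks of labels is the work of Kiefer and Sistla \cite[Proposition~4 and Theorem~5]{KS}.
They separate two hidden Markov chains, uniformly in the past, on blocks whose length is the total number of states,
and they deduce exponential error bounds.
Mutual singularity is an assumption in those results.
Here we check the separation directly, on blocks of length two.
For the related question of the almost sure ruin of mixtures of constant bets,
see Wang, Agrawal, and Ramdas \cite[Section~3]{WAR}.

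Sections~\ref{sec:betting} and~\ref{sec:prediction} recall the construction of \cite{VPG}.
Section~\ref{sec:guarantee} states the theorem, with two corrections to its printed form,
and Section~\ref{sec:examples} illustrates the proof and shows that the corrections are needed.
Section~\ref{sec:conclusion} is a brief conclusion.
The complete proof is in Appendix~\ref{app:proofs};
Appendix~\ref{app:further} contains two by-products.

\section{Betting against the base predictions}
\label{sec:betting}

At each step $n=1,2,\dots$ a \emph{base predictive system} sees an object and the past observations
and announces a probability $p_n$ that the label $y_n\in\{0,1\}$ of the object is 1.
Only the numbers $p_n$ and $y_n$ will matter.
In accordance with the positivity convention of \cite[Section~3]{VPG}, we take $p_n\in(0,1)$.
For $p\in[0,1]$ write $B_p(1):=p$ and $B_p(0):=1-p$.

The construction has the following \emph{parameters}:
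\begin{itemize}
\item
  \emph{calibrating functions} $f_\theta:[0,1]\to[0,1]$,
  indexed by a finite set $\Theta$ of states with a distinguished state $\boldsymbol{0}$;
\item
  a finite non-empty set $\mathbf{J}\subseteq(0,1]$ of \emph{jumping rates};
\item
  a number $\pi\in(0,1)$.
\end{itemize}
Each $J\in\mathbf{J}$ defines transition probabilities on $\Theta$,
\begin{equation}\label{eq:M}
  M_J(\theta,\theta') := (1-J)1_{\theta'=\theta} + \frac{J}{|\Theta|}.
\end{equation}
We call the first addend \emph{staying} and the second \emph{jumping}
(a jump may land on the current state).

A gambler with unit capital sets $\pi$ aside and spreads the rest over accounts $(J,\theta)$.
At each step the money is redistributed according to \eqref{eq:M},
after which account $(J,\theta)$ backs $f_\theta(p_n)$ against $p_n$.
Thus the balances are
\begin{equation}\label{eq:w}
  \begin{aligned}
    w_0(J,\theta) &:= \frac{1-\pi}{|\mathbf{J}|}1_{\theta=\boldsymbol{0}},\\
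    w_n(J,\theta') &:= \frac{B_{f_{\theta'}(p_n)}(y_n)}{B_{p_n}(y_n)}
      \sum_{\theta\in\Theta} w_{n-1}(J,\theta)M_J(\theta,\theta').
  \end{aligned}
\end{equation}
The \emph{capital at risk} and the total capital are, respectively,
\[
  T_n := \sum_{J,\theta} w_n(J,\theta)
  \quad\text{and}\quad
  S_n := \pi + T_n.
\]
In the terminology of \cite{VPG}, $S_n$ is the \emph{Composite Jumper martingale},
and $S_n^J:=\frac{|\mathbf{J}|}{1-\pi}\sum_\theta w_n(J,\theta)$ is the \emph{Simple Jumper martingale} with rate $J$.

\section{Turning bets into predictions}
\label{sec:prediction}

\begin{algorithm}[bt]
  \caption{Composite Jumper predictor of \cite{VPG}}
  \label{alg:CJ}
  \begin{algorithmic}[1]
    \State $P:=\pi$ and $A^J_\theta:=w_0(J,\theta)$ for all $J,\theta$
    \For{$n=1,2,\dots$:}
      \State $A^J_{\theta'}:=\sum_\theta A^J_\theta M_J(\theta,\theta')$, simultaneously for all $J,\theta'$\label{ln:mix}
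      \State output $p'_n:=p_nP+\sum_{J,\theta}f_\theta(p_n)A^J_\theta$ and read $y_n$\label{ln:predict}
      \State multiply $P$ by $B_{p_n}(y_n)$ and each $A^J_\theta$ by $B_{f_\theta(p_n)}(y_n)$\label{ln:update}
      \State divide $P$ and all $A^J_\theta$ by their sum $C_n$\label{ln:normalize}
    \EndFor
  \end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:CJ}, a restatement of \cite[Algorithm~2]{VPG},
transforms the base predictions $p_n$ into \emph{protected predictions} $p'_n$.
Predictions $a_1,\dots,a_n\in[0,1]$ are scored by their cumulative log loss
\[
  \Loss(a_1,\dots,a_n) := -\sum_{i=1}^n\log B_{a_i}(y_i) \in [0,\infty],
\]
where the labels are left out of the notation.
The \emph{price of protection} is the supremum of
\begin{equation}\label{eq:excess}
  \Loss(p'_1,\dots,p'_n)-\Loss(p_1,\dots,p_n)
\end{equation}
over $n$, the base predictive system, and the observations.
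The difference \eqref{eq:excess} equals $-\log S_n$ (Lemma~\ref{lem:identity}),
and so the price is $\log\frac1\pi$ precisely when $T_n$ can be made arbitrarily small.

\section{The performance guarantee}
\label{sec:guarantee}

Capital can be lost only if it is actually staked.
Let us say that the parameters are \emph{non-degenerate} if there is $p\in(0,1)$ such that
\begin{equation}\label{eq:nondegenerate}
  \begin{cases}
    f_\theta(p)\ne p \text{ for some $\theta\in\Theta$} & \text{when $1\notin\mathbf{J}$},\\[1mm]
    \frac{1}{|\Theta|}\sum_{\theta} f_\theta(p)\ne p & \text{when $1\in\mathbf{J}$}.
  \end{cases}
\end{equation}
When all jumping rates are below 1, as in the experiments of \cite{VPG},
this merely asks that some calibrating function differ from the identity on $(0,1)$.

\begin{theorem}[{\cite[Theorem~1]{VPG}, corrected}]\label{thm:main}
  Algorithm~\ref{alg:CJ} has price of protection at most $\log\frac1\pi$,
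  with equality if and only if its parameters are non-degenerate.
  Whatever the parameters, the base predictions, and the labels,
  for all $n$, $J\in\mathbf{J}$, and $\theta_1,\dots,\theta_n\in\Theta$ we have
  \begin{multline}\label{eq:main}
    \Loss(p'_1,\dots,p'_n)
    \le
    \Loss(f_{\theta_1}(p_1),\dots,f_{\theta_n}(p_n))
    +\log\frac{1}{1-\pi}+\log|\mathbf{J}|\\
    +k\log(|\Theta|-1)+k\log\frac{1}{J'}+(n-k)\log\frac{1}{1-J'}.
  \end{multline}
  Here $J':=\frac{|\Theta|-1}{|\Theta|}J$,
  $k$ counts the $i\in\{1,\dots,n\}$ with $\theta_i\ne\theta_{i-1}$,
  and $\theta_0:=\boldsymbol{0}$.
  (For $k=0$ the two addends with the factor $k$ are read as $0$.)
\end{theorem}

The statement printed in \cite{VPG} differs in two places, and in both it is false as it stands.
First, it omits \eqref{eq:nondegenerate},
although the first line of that condition is used in its proof.
Second, it has $n-k-1$ in place of $n-k$.
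Since $k$ includes a possible switch from $\theta_0$ to $\theta_1$,
there are $n$ transitions to pay for;
we will see in Section~\ref{sec:examples} that \eqref{eq:main} can be arbitrarily close to an equality.

The idea behind the lower bound on the price is as follows.
Let the base prediction be a constant $p$.
The gambler's bets on a single label may cancel out,
some accounts expecting more 1s than $p$ suggests and others fewer.
But states tend to persist,
and so every account expects the next two labels to deviate from $p$ in the same direction, on average.
Negatively correlated labels therefore hurt all accounts at once.

\begin{remark}
  The proof is constructive.
  Take $p$ as in \eqref{eq:nondegenerate} and choose the labels two at a time so as to minimize the capital.
  After $2j$ steps the excess loss \eqref{eq:excess} is at least
  \[
    -\log\left(\pi+(1-\pi)(1-\delta)^j\right),
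  \]
  where $\delta>0$ is given by \eqref{eq:delta} below.
\end{remark}

\section{Examples}
\label{sec:examples}

\subsection*{One label and two labels}

Take the quadratic calibrating functions $f_\theta(p)=p+\theta p(1-p)$ of \cite{VPG},
with $\Theta=\{-1,0,1\}$ and $\boldsymbol{0}=0$.
Let $\mathbf{J}=\{1/2\}$ and $p_1=p_2=1/2$.
By symmetry $T_1=T_0$ for either value of $y_1$, so one label achieves nothing.
However, $T_2=\frac{25}{24}T_0$ if $y_1=y_2$ and $T_2=\frac{23}{24}T_0$ if $y_1\ne y_2$.
The proof of Lemma~\ref{lem:two} gives these two cases weights $3/8$ and $5/8$.
The resulting average is $\frac{95}{96}T_0$, in agreement with the value $\delta=1/96$ given by \eqref{eq:delta}.

\subsection*{A degenerate case}

Keep the same calibrating functions but let $\mathbf{J}=\{1\}$.
Line~\ref{ln:mix} of Algorithm~\ref{alg:CJ} now equalizes the three weights $A^1_\theta$.
Hence $p'_n=p_n$ for all $n$, and the price of protection is 0.

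\begin{remark}
  In this example the Markov chain still spends a third of its time in each state,
  and two of the states change the base prediction.
  So these facts, from which the argument in \cite{VPG} starts, do not by themselves imply singularity.
  One must also rule out cancellation in the average over the unobserved states,
  and Lemma~\ref{lem:two} takes care of this.
\end{remark}

\subsection*{Tightness of the regret bound}

Let $\Theta=\{0,1\}$, $\boldsymbol{0}=0$, $f_0(p)=p$, $f_1(p)=1/2$, and $\mathbf{J}=\{J\}$.
Fix any $n\ge1$, and set $p_i=\epsilon$, $y_i=1$, and $\theta_i=1$ for $i=1,\dots,n$; thus $k=1$.
By Lemma~\ref{lem:identity}, $p'_1\cdots p'_n=\epsilon^nS_n$.
Expand the right-hand side by \eqref{eq:w} into a sum over sequences of states.
Every term contains a factor $\epsilon$ except the one for the sequence $1,\dots,1$, and so
\[
  \lim_{\epsilon\to0}p'_1\cdots p'_n = (1-\pi)J'(1-J')^{n-1}2^{-n}.
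\]
Therefore \eqref{eq:main} becomes an equality in the limit,
and its version with $n-k-1$ fails for small $\epsilon$.
For instance, when $n=2$ and $\pi=J=1/2$, that version asserts $p'_1p'_2\ge1/32$,
whereas $p'_1p'_2=\frac{3}{128}+\frac{1}{16}\epsilon+\frac{25}{32}\epsilon^2$,
which is below $1/40$ for $\epsilon=0.01$.

\section{Conclusion}
\label{sec:conclusion}

The exact price of protection follows from a property of two consecutive steps of the Jumper's Markov chain:
from any state, the expected product of the next two corrections to $p$ is positive.
The long-run behaviour of the chain plays no role,
and the same proof works for any finite collection of transition matrices with this property.
We have not tried to optimize $\delta$,
and it would be interesting to know the fastest rate at which the capital at risk can be made to vanish.

\appendix

\section{Proofs}
\label{app:proofs}

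The first lemma is the usual telescoping identity for Bayes mixtures.

\begin{lemma}\label{lem:identity}
  For all $n$, $\Loss(p'_1,\dots,p'_n)-\Loss(p_1,\dots,p_n)=-\log S_n$.
\end{lemma}

\begin{proof}
  We check by induction that after step $n$ the vector of weights $(P,A)$ is $(\pi,w_n)/S_n$.
  This holds for $n=0$, as $S_0=1$.
  If it holds for $n-1$, then by \eqref{eq:w} the vector after line~\ref{ln:update} is $(\pi,w_n)B_{p_n}(y_n)/S_{n-1}$.
  Its sum is $C_n=B_{p_n}(y_n)S_n/S_{n-1}$, and line~\ref{ln:normalize} completes the induction.
  On the other hand, $C_n=B_{p'_n}(y_n)$,
  because the weights in line~\ref{ln:predict} sum to 1 and $B_p(y)$ is affine in $p$.
  So $B_{p'_n}(y_n)/B_{p_n}(y_n)=S_n/S_{n-1}$, and the product of these ratios telescopes.
\end{proof}

The second lemma is the new step.
Fix $p\in(0,1)$ and set
\begin{gather}
  d_\theta:=f_\theta(p)-p,
  \qquad
  m:=\frac{1}{|\Theta|}\sum_\theta d_\theta,
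  \qquad
  v:=\frac{1}{|\Theta|}\sum_\theta d_\theta^2,
  \notag\\
  \delta:=\min_{J\in\mathbf{J}}\left(J(1-J)v+\tfrac34J^2m^2\right)\in[0,1).
  \label{eq:delta}
\end{gather}
Notice that $\delta>0$ when $p$ satisfies \eqref{eq:nondegenerate}.
We will average with respect to the distribution of a negatively correlated Bernoulli pair,
written in Bahadur's \cite{Bahadur} form.

\begin{lemma}\label{lem:two}
  Suppose all base predictions are equal to $p$.
  For any $n\ge0$ and any labels $y_1,\dots,y_n$,
  there are labels $y_{n+1},y_{n+2}$ for which $T_{n+2}\le(1-\delta)T_n$.
\end{lemma}

\begin{proof}
  Since $B_a$ has mean $a$, for all $a,b\in[0,1]$ we have
  \begin{equation}\label{eq:ab}
    \sum_{y,y'\in\{0,1\}}B_a(y)B_b(y')\bigl(1-(y-p)(y'-p)\bigr) = 1-(a-p)(b-p).
  \end{equation}
  In particular, the four positive numbers
  \[
    q(y,y'):=B_p(y)B_p(y')\bigl(1-(y-p)(y'-p)\bigr)
  \]
  sum to 1.
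  Let $T_{n+2}(y,y')$ be the capital at risk when the next two labels are $y,y'$.
  Two applications of \eqref{eq:w} give
  \[
    T_{n+2}(y,y')
    =
    \sum_{J,\theta,\theta',\theta''}w_n(J,\theta)M_J(\theta,\theta')M_J(\theta',\theta'')
    \frac{B_{f_{\theta'}(p)}(y)B_{f_{\theta''}(p)}(y')}{B_p(y)B_p(y')}.
  \]
  By \eqref{eq:ab}, the $q$-average of the last fraction is $1-d_{\theta'}d_{\theta''}$.
  Splitting the two transitions into stay--stay, stay--jump, jump--stay, and jump--jump,
  we find, for all $J$ and $\theta$,
  \begin{align*}
    &\sum_{\theta',\theta''}M_J(\theta,\theta')M_J(\theta',\theta'')d_{\theta'}d_{\theta''}\\
    &\qquad=(1-J)^2d_\theta^2+(1-J)Jd_\theta m+J(1-J)v+J^2m^2\\
    &\qquad=\left((1-J)d_\theta+\tfrac12Jm\right)^2+J(1-J)v+\tfrac34J^2m^2
    \ge\delta.
  \end{align*}
  Hence
  \begin{equation}\label{eq:contraction}
    \sum_{y,y'}q(y,y')T_{n+2}(y,y')\le(1-\delta)T_n,
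  \end{equation}
  and the least of the four values $T_{n+2}(y,y')$ does not exceed this average.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:identity} the price is the supremum of $-\log(\pi+T_n)$,
which is at most $\log\frac1\pi$.
If the parameters are non-degenerate, let the base system always predict a number $p$ satisfying \eqref{eq:nondegenerate}.
Repeated use of Lemma~\ref{lem:two} gives labels with $T_{2j}\le(1-\pi)(1-\delta)^j\to0$,
and so the price equals $\log\frac1\pi$.

If the parameters are degenerate, then either every $f_\theta$ is the identity on $(0,1)$,
or $1\in\mathbf{J}$ and the average of the $f_\theta$ is the identity on $(0,1)$.
By \eqref{eq:w}, $\sum_\theta w_n(J,\theta)$ is then constant in $n$,
for every $J$ in the former case and for $J=1$ in the latter
(the analogous fact about $J=1$ is noted in \cite[Section~3]{Vovk:2021}).
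Thus $T_n\ge(1-\pi)/|\mathbf{J}|$ always, and the price is strictly less than $\log\frac1\pi$.

Finally, keeping only the term $\theta=\theta_{i-1}$ in \eqref{eq:w} at each step $i$, we obtain
\[
  S_n\ge w_n(J,\theta_n)
  \ge
  \frac{1-\pi}{|\mathbf{J}|}
  \prod_{i=1}^nM_J(\theta_{i-1},\theta_i)
  \prod_{i=1}^n\frac{B_{f_{\theta_i}(p_i)}(y_i)}{B_{p_i}(y_i)}.
\]
The first product has $k$ factors equal to $J'/(|\Theta|-1)$ and $n-k$ factors equal to $1-J'$.
Taking $-\log$ and using Lemma~\ref{lem:identity} gives \eqref{eq:main}.
\qed

\section{Further results}
\label{app:further}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\subsection*{Random labels}

The argument in \cite{VPG} passes through a stronger claim:
each $S^J_n$ tends to 0 almost surely when the base prediction is a suitable constant $p$
and the labels are drawn independently from $B_p$.
For $p$ satisfying \eqref{eq:nondegenerate}, this also follows from \eqref{eq:contraction}, with an exponential rate.
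We use the standard comparison of the total variation and Hellinger distances.

Condition on $y_1,\dots,y_n$ and suppose $T_n>0$ (otherwise $T$ stays at 0).
Put $R:=T_{n+2}/T_n$ and $g:=(y_{n+1}-p)(y_{n+2}-p)$.
Then $\E R=1$ by \eqref{eq:w}, $\E g=0$, and $|g|\le1$,
while \eqref{eq:contraction} says that $\E(R(1-g))\le1-\delta$.
Applying the Cauchy--Schwarz inequality to $|R-1|=|\sqrt R-1|(\sqrt R+1)$, we get
\[
  \delta\le\E\bigl((R-1)g\bigr)\le\E|R-1|\le2\sqrt{1-\bigl(\E\sqrt R\bigr)^2}.
\]
So $\E\sqrt R\le\rho:=\sqrt{1-\delta^2/4}$ and, unconditionally, $\E\sqrt{T_{2j}}\le\rho^j$.
For any $r\in(\rho,1)$, the series $\sum_jr^{-j}\sqrt{T_{2j}}$ has a finite mean and so converges almost surely.
Since $T_{2j+1}\le T_{2j}/\min(p,1-p)$,
both $T_n$ and every $S_n^J$ are $O(r^n)$ almost surely.

\subsection*{Multiclass case}

For a finite label space, a base prediction is a probability vector $\mathbf{p}=(p_y)$ with positive components,
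the $f_\theta$ map probability vectors to probability vectors, and $B_{\mathbf{p}}(y):=p_y$.
Call the parameters non-degenerate if some such $\mathbf{p}$ satisfies \eqref{eq:nondegenerate},
and let $c$ be a label at which the two vectors compared there differ.
In Lemma~\ref{lem:two}, replace $y-p$ by $1_{y=c}-p_c$, do the same for $y'$,
and set $d_\theta:=f_\theta(\mathbf{p})_c-p_c$.
The right-hand side of \eqref{eq:ab} becomes $1-(a_c-p_c)(b_c-p_c)$, the sums run over all pairs of labels,
and the rest of Appendix~\ref{app:proofs} is unchanged.
Hence Theorem~\ref{thm:main} holds for any finite number of classes.

\end{document}
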